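# Beyond Stable Points: Value Factorization Can Run Any Space-Bounded Computation in One-Step Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of value factorization explains failure by suboptimal stable points, and seeks success by making the optimal joint action the only stable point. We show that stable points do not determine the outcome of training, even in the simplest setting. Consider tabular VDN with any fixed exploration rate $\epsilon\in(0,1)$ and arbitrarily small step sizes, in a one-step game whose common payoff is a sum of pairwise terms. We prove that its greedy action can iterate any Boolean map, forever and with high probability, from an open set of initializations. The payoffs are polynomially bounded, and the optimal action is the unique stable point. Consequently, VDN can follow exponentially long cycles of far-from-optimal actions, and predicting whether it converges to the optimum is PSPACE-hard even with payoffs written in unary. Over any finite horizon, the simulation extends to QMIX with a trainable mixer. The cause is that greedy actions are updated more often than other actions.

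## 1 Introduction

Value factorization methods such as VDN (Sunehag et al., 2018) and QMIX (Rashid et al., 2018) fit a joint action value with individual utilities, and collect data with the policy that those utilities induce. Their convergence is usually studied through fixed points. Wan et al. (2022) and Tao et al. (2026) describe training as a map from one greedy action to the next, and regard its **stable points** as the possible outcomes. This view yields a design goal: the optimal action should be the only stable point.

The goal presupposes that training settles. In a one-step cooperative game this is plausible. There is no bootstrapping, the VDN regression is convex, and all agents share one payoff, so small steps might be expected to climb a potential. For pairwise payoffs without ties, even the idealized map between greedy actions has no cycle longer than two (Goles & Olivos, 1980; Poljak & Sůra, 1983).

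In this paper, **we prove that the actual stochastic training process can carry out an arbitrary space-bounded computation**. **1) For convergence**, VDN can cycle forever under Robbins–Monro step sizes although its only stable point is optimal. **2) For prediction**, no polynomial-time test can tell whether it will reach the optimum, unless P = PSPACE.

The proof rests on one effect. When the value of a never-greedy action rises, the other actions of that agent become overestimated. The greedy one is corrected fastest, so the agent temporarily prefers a dominated action. **We turn this temporary mistake into a self-restarting clock**, and use the clock to drive a circuit made of other agents.

## 2 Related Work

**Value Factorization.** Ye et al. (2022) show that gradient descent can be trapped in local optima under complete factorizations. Hu et al. (2026) study the local stability of zero-loss equilibria of non-monotonic mixers. Wan et al. (2022) and Tao et al. (2026) study self-transitions of the greedy action. These results all concern fixed points. Wang et al. (2021) show that fitted Q-iteration with linear factorization can diverge, through bootstrapping in a multi-step task.

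**Learning in Cooperative Games.** Fictitious play and best-response dynamics approach equilibrium in common-payoff games (Monderer & Shapley, 1996; Harris, 1998). Multiplicative weights can be chaotic in potential games when the steps are large (Palaiopanos et al., 2017). Our steps may tend to zero.

**Chattering.** It is known that $\epsilon$-greedy learners can chatter between tied actions (Gopalan & Thoppe, 2022). Unequal update frequencies can also sustain dominated actions in social dilemmas (Wunder et al., 2010; Banchio & Mantegazza, 2022). Our clock uses this known asymmetry, in a game with no conflict of interest.

**Computation by Learning Dynamics.** Replicator dynamics can simulate very general systems in games with conflicting payoffs (Andrade et al., 2021; 2023). Online gradient descent can simulate polynomial-space computation on a specially ordered data sequence (Chatziafratis et al., 2019). Local search and symmetric Hopfield networks can do so with exponentially large weights (Schäffer & Yannakakis, 1991; Šíma & Orponen, 2003). We borrow from the latter work the idea of driving symmetric threshold units with a clock.

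## 3 Background

### 3.1 One-Step Games

There are $n$ agents with finite action sets $\mathcal U_i$ and a common deterministic payoff $Q_{\rm jt}(\boldsymbol u)$. The game is *pairwise* if $Q_{\rm jt}$ is a sum of terms that each involve at most two agents. An agent is *idle* if it has one action, like a defeated unit in SMAC, and *active* otherwise.

### 3.2 Value Factorization with $\epsilon$-Greedy Exploration

Each agent stores a table $Q_i$. At step $t$, it has a greedy action $\bar u_i\in\arg\max Q_i$, with ties broken arbitrarily. It independently samples $u_i$ from
$$\pi_i(a)=\kappa\,\mathbf 1[a=\bar u_i]+\epsilon/|\mathcal U_i|,\qquad \kappa=1-\epsilon. \tag{1}$$
The tables are then updated by
$$Q_i(u_i)\leftarrow Q_i(u_i)+\eta_t\lambda_i\delta,\qquad \delta=Q_{\rm jt}(\boldsymbol u)-\sum_jQ_j(u_j). \tag{2}$$
With all rates $\lambda_i=1$, this is VDN trained by stochastic gradient descent. We allow $\lambda_i\in[1,\Gamma]$ for active agents and any $\lambda_i\ge1$ for idle agents. Let $M$ be the total rate of the idle agents. For plain VDN, $M\le n$.

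The step sizes are *admissible* if $\sum_t\eta_t=\infty$ and $\eta_t(1-\eta_t)\le\eta_{t+1}\le\eta_t$. This includes constant steps, and $\eta_t=(t+t_0)^{-\alpha}$ with $0<\alpha\le1$ and $t_0\ge1$. The *training time* at step $t$ is $\tau=\sum_{t'<t}\eta_{t'}$. Throughout, $\epsilon\in(0,1)$ and $\Gamma\ge1$ are fixed, and implied constants may depend on them.

### 3.3 Stable Points

Following Tao et al. (2026), freeze the policy (1) at $\bar{\boldsymbol u}$ and minimize $\mathrm E_\pi[\delta^2]$. Then $\bar{\boldsymbol u}$ is a *stable point* if it is greedy for some minimizer. It is *strongly stable* if it is the only greedy action of every minimizer.

## 4 A Universality Theorem for Value Factorization

### 4.1 Transition of the Greedy Action

**Definition 4.1 (Program).** A program is a map $h:\{0,1\}^k\to\{0,1\}^k$ together with a start $x_0$. Each condition $h_l(x)=a$, for $l\le k$ and $a\in\{0,1\}$, is given in disjunctive normal form with nonempty conjunctions. The *size* $\ell\ge2$ is $k$ plus the total length of these formulas. The first bit is a flag: it is $0$ in $x_0$, and $h$ never resets it. The program *accepts* if some iterate $h^r(x_0)$ has flag $1$.

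Every map on a finite set can be written as a program that does not accept. If each output bit depends on boundedly many input bits, then $\ell=O(k)$.

The game below contains a group of *memory agents*. Each pair $(r,x)\in\mathbb Z_4\times\{0,1\}^k$ is represented by a distinct joint action of this group, the *code word* $[r,x]$.

**Theorem 4.2 (Universality).** *For every program of size $\ell$, there are a pairwise game and an integer table $Q^0$ with the following properties.*

1. *The number of agents $n$, the payoffs and the entries of $Q^0$ are bounded by $\ell^{O(1)}$. Two agents have three actions, $O(\ell)$ have two, and the rest are idle.*
2. *There is a unique optimal action $\boldsymbol u^*$. It is the only stable point, and it is strongly stable.*
3. *Run (2) with admissible steps from any table within $1/n$ of $Q^0$ in each entry. Except with probability at most*
$$M\sum_{t\ge0}\exp\!\Big(-\frac1{M^{13}\eta_t}\Big), \tag{3}$$
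*the following holds.*
   - *(a) If the program does not accept, the code words visited by the greedy action are, after deleting consecutive repeats,*
   $$[0,x_0],\ [1,h(x_0)],\ [2,h^2(x_0)],\ \dots$$
   *This sequence never ends, and each new word takes training time $\Theta(\log\ell)$. At every step,*
   $$Q_{\rm jt}(\boldsymbol u^*)-Q_{\rm jt}(\bar{\boldsymbol u}_t)\ge\tfrac{1-\epsilon}3\,(\max Q_{\rm jt}-\min Q_{\rm jt}).$$
   - *(b) If the program accepts, then $\bar{\boldsymbol u}_t=\boldsymbol u^*$ for all large $t$.*

*If the sum in (3) is restricted to $t\le t^*$, statement (a) holds up to step $t^*$.*

For $\eta_t=(t+t_0)^{-\alpha}$ with fixed $\alpha$, a value of $t_0$ polynomial in $M$ makes (3) smaller than $2^{-M}$. A constant step of inverse-polynomial size sustains the simulation for exponentially many steps.

### 4.2 Non-Convergence of the Greedy Action

**Corollary 4.3 (Long cycles).** *For every $k\ge2$, there is a pairwise game with $k^{O(1)}$ agents whose only stable point is optimal, and in which the following holds. From an open set of initial tables, VDN with $\eta_t=1/(t+t_0)$ cycles forever through at least $2^k-1$ distinct greedy actions, and the optimum is never greedy. The probability of this event tends to one as $t_0\to\infty$.*

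**Corollary 4.4 (Hardness of prediction).** *Fix a rational $\epsilon\in(0,1)$. Suppose we are given a pairwise game with integer payoffs, an integer initial table and $t_0$, all in unary. It is PSPACE-hard to distinguish whether the greedy action of VDN with $\eta_t=1/(t+t_0)$ converges to the optimum with probability at least $0.99$ or at most $0.01$. This remains true if the optimum is given and is the unique stable point.*

### 4.3 Extension to Trainable Mixers

QMIX replaces the sum in (2) by a monotonic mixer $f(Q_1(u_1),\dots,Q_n(u_n);\phi)$. We consider training both the tables and $\phi$ by stochastic gradient descent on $\delta^2/2$.

**Corollary 4.5 (QMIX).** *Take the game of Theorem 4.2 for a program that does not accept. Let $f$ be continuously differentiable near $(\boldsymbol q^0,\phi^0)$, with slopes $d_i=\partial f/\partial q_i\in[1,\sqrt\Gamma]$ there. Fix a horizon $t^*$ and admissible steps.*

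*For almost every table $Q$ within $1/n$ of $Q^0$, and every sufficiently small $s>0$, train QMIX on the payoff $f(\boldsymbol q^0;\phi^0)+sQ_{\rm jt}$, starting from the utilities $q_i^0+sQ_i/d_i$ and the parameter $\phi^0$. Then Theorem 4.2(3a) holds up to step $t^*$, with $M=\sum_{i\text{ idle}}d_i^2+|\nabla_\phi f(\boldsymbol q^0;\phi^0)|^2$.*

## 5 Building the Computation from Pairwise Payoffs

### 5.1 Design of the Trigger

Let
$$\Phi(\bar{\boldsymbol u})=\kappa^{-1}\mathrm E_\pi[Q_{\rm jt}],\qquad T_i=\Phi(\cdot,\bar{\boldsymbol u}_{-i}),\qquad L_i=\operatorname{diag}\pi_i-\pi_i\pi_i^\top,\qquad\bar\delta=\mathrm E_\pi[\delta].$$

**Lemma 5.1 (Mean update).** *The expected increment of $Q_i$ is*
$$\eta_t\lambda_i\big[L_i(T_i-Q_i)+\pi_i\bar\delta\big]. \tag{4}$$
*The stable points are the pure Nash equilibria of $\Phi$, and strict equilibria are strongly stable. Every pairwise $\Phi$ arises from the pairwise payoff $Q_{\rm jt}$ obtained from $\kappa\Phi$ by replacing each indicator $\mathbf 1[u_i=a]$ with $(\mathbf 1[u_i=a]-\epsilon/|\mathcal U_i|)/\kappa$.*

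We may therefore design $\Phi$ directly. The idle agents act as a fast baseline that absorbs $\bar\delta$. An agent whose greedy action stays fixed then approximately follows
$$\dot\theta_i=\lambda_iL_i(T_i-\theta_i), \tag{5}$$
where $\theta_i$ denotes its table with the sampling noise removed.

A *trigger* is an agent with three actions, *rest*, *fire* and *decoy*, listed in this order. Let $\Delta=\theta(\text{rest})-\theta(\text{fire})$.

**Lemma 5.2 (Step response).** *Let $q=\epsilon/3$, $q'=3q(1-2q)>q$ and $\psi_\pm(\tau)=\frac12(e^{-\lambda q\tau}\pm e^{-\lambda q'\tau})$. Consider (5) with rest greedy.*

- *Lowering $T(\mathrm{decoy})$ by $1$ at time $0$ raises $\Delta(\tau)$ by $\psi_-(\tau)\ge0$.*
- *Lowering $T(\mathrm{fire})$ by $1$ at time $0$ raises $\Delta(\tau)$ by the increasing function $1-\psi_+(\tau)$.*

Thus a large rise in the value of the decoy drives $\Delta$ to zero, and the agent fires although firing is dominated. The decoy itself is never greedy, so its value exerts no force on the other agents. **A trigger therefore passes a signal in one direction only**, even though the payoff is common.

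### 5.2 Overview of the Architecture

Write $X\ll Y$ to mean that $Y=X^C$ for a sufficiently large integer $C=C(\epsilon,\Gamma)$. Choose weights
$$\ell\ll W\ll R\ll N\ll A\ll J\ll D,\qquad K=c_1D,\quad E=c_2K,\quad G=c_3E,\qquad G\ll B\ll H.$$
The positive integers $c_1,c_2,c_3$ depend only on $\epsilon$ and $\Gamma$, and are fixed in Appendix C.4. Put $\Lambda=H^2$, and take $n_0$ idle agents with $\Lambda\ll n_0$. The function $\Phi$ is the sum of the following four pairwise blocks.

**Clock.** There are eight *spins*, agents with actions $\sigma_0,\dots,\sigma_7\in\{\pm1\}$. With $\sigma_8:=-\sigma_0$, let
$$\Phi_{\rm clock}=\frac J4\sum_{j=0}^7\sigma_j\sigma_{j+1}+\frac A2\,\sigma_0\sum_{j=1}^7\sigma_j .$$
After $\sigma_0$ flips, spins $1,\dots,7$ follow in order, with long pauses between them.

For $j\in\mathbb Z_{12}$, define $\chi_j=\sigma_j$ if $1\le j\le6$, and $\chi_{j+6}=-\chi_j$. *Tick $j$* is the switch of $\chi_j$ to $+1$. For $1\le j'-j\le5$, the quantity
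$$\operatorname{off}(j,j')=1-\tfrac12(\chi_j-\chi_{j'})$$
is $0$ between ticks $j$ and $j'$, and is $1$ or $2$ during the rest of the cycle. It equals $1$ just after tick $j'$.

**Triggers.** There are two triggers, with actions $u_+$ and $u_-$. Let
$$\Phi_{\rm trig}=-\sum_{s=\pm}\Big(\mathbf 1[u_s=\text{fire}]\,\big(D+K\mathbf 1[\sigma_0=-s]\big)+\mathbf 1[u_s=\text{decoy}]\,\big(G+E\,\mathbf 1[\sigma_7=s]\big)\Big).$$
When $\sigma_7$ becomes $-s$, the decoy of trigger $s$ gains value $E$. This trigger fires and pushes $\sigma_0$ to $s$, which restarts the clock.

**Memory.** Let $\mathcal C_{l,a}$ be the set of conjunctions in the formula for $h_l(x)=a$. Let $\mathcal C$ consist of all these conjunctions and all single literals. We view a conjunction as a set of pairs $(l,a)$.

Each of four *stages* $r\in\mathbb Z_4$ has $\{0,1\}$-valued agents $y^r_{l,a}$, called *rails*, and $g^r_C$ for $C\in\mathcal C$, called *terms*. Let
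$$\begin{aligned}\Phi_{\rm mem}={}&\sum_{r,l,a}y^r_{l,a}\Big(2\sum_{C\in\mathcal C_{l,a}}g^{r-1}_C-1-R\operatorname{off}(3r-2,3r+3)\Big)\\&+\sum_{r,C}g^r_C\Big(W\Big(2\sum_{(l,a)\in C}y^r_{l,a}-2|C|+1\Big)-R\operatorname{off}(3r-1,3r+3)\Big).\end{aligned}$$
A memory agent is *enabled* when its off-factor is zero. In the code word $[r,x]$, the agents playing $1$ are exactly the rails $y^r_{l,x_l}$ and the terms $g_C^r$ satisfied by $x$.

**Output.** There are five $\{0,1\}$-valued agents: *detectors* $p_+,p_-,p_0$, a *relay* $\rho$ and a *lock* $\zeta$. Fix any joint action $\boldsymbol u^*$ with $\rho=\zeta=1$, and let
$$\begin{aligned}\Phi_{\rm out}={}&\sum_{s=\pm}p_s\big(1-N\mathbf 1[\sigma_0\ne s]-N\mathbf 1[\sigma_7\ne s]\big)+p_0\big(1-N(1-y^0_{1,1})\big)\\&+\rho\big(2(p_++p_-+p_0)-1\big)+\zeta\Big(H(2\rho-1)+B\sum_i\mathbf 1[u_i=u_i^*]\Big).\end{aligned}$$
The last sum runs over the active agents other than the relay and the lock. The detector $p_0$ responds to acceptance. The detectors $p_\pm$ would respond to a stopped clock, which is why no suboptimal action is stable.

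### 5.3 Sampling

The mean update is discontinuous at ties, and a firing trigger chatters on a tie. We therefore do not pass to a limiting differential equation. Instead, Appendix B defines *approximate paths*, on which near-ties may be broken adversarially. The theorem follows from the next two lemmas and a direct check of the stable points in Appendix C.5.

**Lemma 5.3.** *Except with probability at most (3), the greedy actions produced by (2) are those of an approximate path with the same initial condition. The same holds up to step $t^*$ with the sum restricted to $t\le t^*$.*

**Lemma 5.4.** *Consider an approximate path that starts in a $(+)$-ready state (Definition B.2) with code word $[0,x_0]$. If the program does not accept, the path visits the code words as in Theorem 4.2(3a), and $\zeta=0$ throughout. If the program accepts, the greedy action is eventually always $\boldsymbol u^*$.*

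### 5.4 Removing the Mechanism

Equalizing the update frequencies (Leslie & Collins, 2005; Kaisers & Tuyls, 2010) restores the classical potential argument. We record this to identify the feature of VDN that the construction uses.

**Proposition 5.5.** *Replace $\lambda_i$ in (2) by $1/\pi_i(u_i)$. In a pairwise game, consider any solution of the resulting mean dynamics, with mixing among tied greedy actions allowed. Its exponentially averaged greedy policies approach the set of mixed Nash equilibria of $\Phi$.*

## 6 Conclusion

Removing every suboptimal stable point does not ensure that value factorization converges to the optimum. VDN can execute arbitrary space-bounded computations with tabular utilities, a pairwise common payoff, no bootstrapping and vanishing steps. A general convergence guarantee must therefore restrict the games or the initialization, or change the update or the exploration.

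## A Relationship to Existing Work

**Relationship to Stable-Point Analysis.** The transition maps of Wan et al. (2022) and Tao et al. (2026) refit the utilities completely before the policy changes. They retain the greedy action and discard the fitting errors. Our triggers are driven by exactly those errors. Theorem 4.2 contradicts no statement about the idealized maps. It shows that these maps need not describe training, however small the steps.

**Relationship to Symmetric Networks.** The constructions of Schäffer and Yannakakis (1991) and Šíma and Orponen (2003) spend a finite supply of potential. They must eventually stop, and long computations need exponentially large weights. Our clock restarts forever, which is why polynomially bounded payoffs suffice.

## B Definition

Let $\Pi$ subtract the mean of a vector, and let $|\cdot|$ be the Euclidean norm. Let $b$ be the sum of the idle utilities. Sums over $i$ now run over active agents. The number $\Lambda$ bounds the number of active agents, $|\Phi|$, $|Q_{\rm jt}|$ and all initial coordinates used below.

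### B.1 Approximate Path

**Definition B.1.** An *approximate path* is a locally Lipschitz path $(\theta(\tau),b(\tau))$, with initial coordinates bounded by $\Lambda$, together with a piecewise constant $\bar{\boldsymbol u}(\tau)$. Writing $\bar\delta=\kappa\Phi(\bar{\boldsymbol u})-\sum_i\pi_i\cdot\theta_i-b$, we require:

1. $\dot\theta_i=\lambda_i[L_i(T_i-\theta_i)+\pi_i\bar\delta]$ and $\dot b=M\bar\delta$ almost everywhere, up to an error of $1/M$ in each coordinate;
2. $\theta_i(\bar u_i)\ge\max\theta_i-1/M$;
3. each quantity $\lambda_i^{-1}\sum_a\theta_i(a)-b/M$ is constant.

On such a path, the "action" of an agent means $\bar u_i$. Its *margin* is $\theta_i(\bar u_i)-\max_{a\ne\bar u_i}\theta_i(a)$.

For a binary agent, the *gap* $w_i$ is the value of $\theta_i$ at the larger action minus its value at the smaller action. The *field* $F_i$ is the same difference for $T_i$. Equation (5) becomes
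$$\dot w_i=\beta_i(F_i-w_i),\qquad\beta_i=\lambda_i\epsilon(1-\epsilon/2)=\Theta(1). \tag{6}$$

### B.2 Ready State

Put $\omega=\Lambda^{-7}$.

**Definition B.2.** For $s=\pm$, a state is *$(s)$-ready* if the following hold.

1. All spins play $-s$. Spin 1 has margin at least $J/2$, spin 7 at least $\omega^2$, and the others at least $1/4$. Also $|w_0|\le D$, and $|w_j|\le2J$ for $j\ge1$.
2. After applying $\Pi$, the table of trigger $s$ is within $D/4$ of $(0,-D-K,-G-E)$. The table of trigger $-s$ is within $D/4$ of $(0,-D,-G)$.
3. The memory plays a code word $[r,x]$, with $r=0$ if $s=+$ and $r=2$ if $s=-$. Its margins lie in $[1/4,4R]$.
4. The output agents play $0$. The margins of the detectors lie in $[N/3,3N]$, that of the relay in $[1/4,2]$, and that of the lock in $[H/4,2H]$.

## C Proofs

We write $o(1)$ for a quantity bounded by $\Lambda^{O(1)}M^{-1/2}$, **uniformly in time**. Since $M\ge n_0$ and $\Lambda\ll n_0$, all such errors are much smaller than $\omega^2$.

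### C.1 Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* Put $\hat T_i(a)=\mathrm E_\pi[Q_{\rm jt}\mid u_i=a]$. By (1), $\hat T_i-T_i$ is a constant vector. Independence gives
$$\mathrm E[\delta\mid u_i=a]=(\hat T_i-Q_i)(a)-\pi_i\cdot(\hat T_i-Q_i)+\bar\delta .$$
Multiplying by $\pi_i(a)$ proves (4).

The minimizers of the frozen convex loss are the tables at which (4) vanishes for every agent. This happens exactly when $\bar\delta=0$ and each $Q_i-T_i$ is constant, which proves the claim about stable points. Finally, the substituted indicator has mean $\mathbf 1[\bar u_i=a]$, and different agents are independent. ∎

*Proof of Lemma 5.2.* For $\pi=(1-2q,q,q)$, the matrix $L$ has eigenvectors $v=(0,1,-1)$ and $v'=(2,-1,-1)$, with eigenvalues $q$ and $q'$. Modulo constants,
$$e_{\rm decoy}=-v/2-v'/6,\qquad e_{\rm fire}=v/2-v'/6.$$
The rest-minus-fire differences of $e^{-\lambda L\tau}e_{\rm decoy}$ and $e^{-\lambda L\tau}e_{\rm fire}$ are therefore $\psi_-$ and $-\psi_+$. Lowering $T$ by a vector $e$ changes $\theta$ by $e^{-\lambda L\tau}e-e$. Both formulas follow. ∎

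### C.2 Estimates on Approximate Paths

Since $z^\top L_iz=\operatorname{Var}_{\pi_i}(z)$, we have $q\Pi\preceq L_i\preceq\Pi$, where $q=\epsilon/3$.

**Lemma C.1.** *Every approximate path has coordinates bounded by $\Lambda^4$, and its active coordinates have speed at most $\Lambda^5$. The following hold on any interval starting at $\tau_0$.*

*(a) If $\bar u_i$ is constant, then $\Pi\theta_i$ is within $o(1)$ of the projection of the solution of (5) with the same initial value.*

*(b) Let $S$ be a set of active agents. Let the vectors $v_i$ and the number $\varphi$ be fixed and bounded by $\Lambda^3$. Suppose that*
$$\Big|\Phi(\bar{\boldsymbol u})-\varphi-\sum_{i\in S}v_i(\bar u_i)\Big|\le\gamma,\qquad|\Pi(T_i-v_i)|\le\gamma\quad(i\in S).$$
*Put $z_i=\Pi(v_i-\theta_i)$ and $\|z\|^2=\sum_{i\in S}|z_i|^2/\lambda_i$. Then*
$$\|z(\tau)\|\le e^{-q(\tau-\tau_0)/2}\|z(\tau_0)\|+O(\sqrt{|S|}\,\gamma)+o(1).$$

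*(c) If $\varphi_-\le\Phi(\bar{\boldsymbol u})\le\varphi_+$, then after time $\tau_0+M^{-1/2}$,*
$$\kappa(\Phi(\bar{\boldsymbol u})-\varphi_+)-o(1)\le\bar\delta\le\kappa(\Phi(\bar{\boldsymbol u})-\varphi_-)+o(1).$$

*Proof.* We first work up to the time at which some coordinate reaches $\Lambda^5$ in absolute value. Until then, $\bar\delta$ and $\dot\theta$ are bounded by $\Lambda^{O(1)}$. The same is true of
$$V=\sum_i(\kappa\max\theta_i+\epsilon\operatorname{mean}\theta_i)$$
and of its derivative. By condition 2 of Definition B.1,
$$\bar\delta=\kappa\Phi(\bar{\boldsymbol u})-V-b+O(\Lambda/M). \tag{7}$$

**(a)** The vector $\Pi(\theta_i-\lambda_i\pi_ib/M)$ differs from $\Pi\theta_i$ by $o(1)$, and satisfies (5) up to $o(1)$. Equation (5) contracts mean-zero vectors at rate at least $q$, so the error does not accumulate.

**(b)** Let $\mathcal E=\|z\|^2/2$. In this part, relations hold up to $\Lambda^{O(1)}/M$. We have
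$$\dot{\mathcal E}=-\sum_{i\in S}z_i^\top L_i(z_i+T_i-v_i)-\bar\delta\sum_{i\in S}\pi_i\cdot z_i .$$
By Young's inequality, the first term on the right is at most $-q\mathcal E+|S|\gamma^2/(2q)$.

For the second term, $\pi_i\cdot z_i=\kappa z_i(\bar u_i)$ because $z_i$ has mean zero. The hypothesis and (7) give
$$\sum_{i\in S}\pi_i\cdot z_i=\bar\delta+b+U+e,\qquad|e|\le\gamma,$$
where
$$U=V-\kappa\varphi-\kappa\sum_{i\in S}(\operatorname{mean}v_i+\max\theta_i-\operatorname{mean}\theta_i).$$
Both $U$ and $\dot U$ are bounded by $\Lambda^{O(1)}$. Now $-\bar\delta^2-e\bar\delta\le\gamma^2/4$, and
$$\bar\delta(b+U)=\frac{d}{d\tau}\,\frac{b^2/2+bU}{M}-\frac{b\dot U}M .$$
Hence $\tilde{\mathcal E}=\mathcal E+(b^2/2+bU)/M$ satisfies
$$\dot{\tilde{\mathcal E}}\le-q\tilde{\mathcal E}+O(|S|\gamma^2)+\Lambda^{O(1)}/M.$$
Integrate and take square roots.

**(c)** By (7), $Y=V+b$ satisfies $|\dot Y-M(\kappa\Phi-Y)|\le\Lambda^{O(1)}$. So $Y$ is within $\Lambda^{O(1)}(e^{-M(\tau-\tau_0)}+1/M)$ of the interval $[\kappa\varphi_-,\kappa\varphi_+]$. Apply (7) again.

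**Boundedness.** Apply (b) to all active agents, with $v_i=0$, $\varphi=0$ and $\gamma=2\Lambda$. This gives $|\Pi\theta_i|=O(\Lambda^{3/2})$. Condition 3 bounds the means by $O(\Lambda)$, so the active coordinates are at most $\Lambda^2$. The equation for $Y$ gives $|Y|=O(\Lambda^2)$, and so $|b|=O(\Lambda^3)$. Thus the level $\Lambda^5$ is never reached. The speed bound follows from condition 1. ∎

Part (b) allows arbitrary chattering within $S$. The lemma gives three rules for binary agents.

- **Hold.** An agent with margin at least $\omega^2$ keeps its action as long as its field favors that action by at least $1$. Its margin exceeds $1/2$ after time $O(1)$. Its gap approaches the range of its field exponentially, up to $o(1)$.
- **Wait.** Let an agent have margin $\mu\ge1/8$, and let $f\ge1$. If its field opposes its action by at most $f$, its margin stays $\Omega(1)$ for time $\Omega(\log(1+\mu/f))$. If its field opposes its action by at least $f$, its margin falls to $2/M$ within time $O(\log(1+\mu/f))$.
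- **Cross.** Suppose that $|w_i|\le2/M$, that $|F_i|\ge1$, and that every other active agent has margin at least $1/\Lambda$. During the next $\omega$ time units no other agent switches. At the end, agent $i$ plays the action favored by $F_i$, with margin at least $\omega^2$.

The first two rules follow from (a) and (6). For the third, each active coordinate moves by at most $\Lambda^5\omega=\Lambda^{-2}$, so the other agents do not switch. Part (b) with $S=\{i\}$ and $\gamma=0$ then gives $|F_i-w_i|\le e^{-q\omega/2}|F_i|+o(1)$ at the end.

When we claim that several agents keep their actions, we apply the rules up to the first time that one of them switches. Their margins then exceed $1/M$, so no such time exists.

### C.3 Proof of Lemma 5.3

If $\eta_0>M^{-7}$, the bound (3) exceeds one. So assume $\eta_0\le M^{-7}$.

Let $X_t$ collect the active tables and $b$. Write
$$X_{t+1}=X_t+\eta_t(f_t(X_t)+\xi_t),$$
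where $f_t$ is the affine mean update for $\bar{\boldsymbol u}_t$, and $\xi_t$ is a martingale difference. In the sup norm, $f_t$ is $M^2$-Lipschitz. While $\|X_t\|_\infty\le\Lambda^5$, both $f_t(X_t)$ and $\xi_t$ are bounded by $M^2$. From the first exit of $X_t$ from this box onward, replace $\xi_t$ by zero in the following definition:
$$e_0=0,\qquad e_{t+1}=(1-\eta_t)e_t+\eta_t\xi_t.$$

The vector $e_t$ is a linear combination of earlier $\xi$'s with deterministic coefficients. The sum $S_t$ of their squares satisfies $S_{t+1}=(1-\eta_t)^2S_t+\eta_t^2$. By induction $S_t\le3\eta_t$, since
$$3\eta_t(1-\eta_t)^2+\eta_t^2\le3\eta_t(1-\eta_t)\le3\eta_{t+1}.$$
Azuma's inequality and a union bound over at most $M/2$ coordinates give
$$\Pr\big[\|e_t\|_\infty>M^{-4}\big]\le M\exp\big(-1/(6M^{12}\eta_t)\big).$$
These probabilities sum to at most (3).

Suppose that none of these events occurs. Interpolate $X_t-e_t$ linearly in training time, and use $\bar{\boldsymbol u}_t$ during step $t$. Before exit, the derivative of this path is $f_t(X_t)+e_t$, and the path is within $3M^{-4}$ of $X_t$. This verifies conditions 1 and 2 of Definition B.1. The linear functionals in condition 3 vanish on every increment (2). They therefore vanish on $f_t$, $\xi_t$ and $e_t$, which verifies condition 3. Lemma C.1 keeps the path within $\Lambda^4$, so exit never occurs. ∎

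### C.4 Proof of Lemma 5.4

We show that a $(+)$-ready state with word $[0,x]$ leads to a $(-)$-ready state with word $[2,h^2(x)]$. The other half-cycle is the same, with signs reversed and stages shifted by two. Steps 1 to 4 assume that the rail $y^0_{1,1}$ stays at $0$. Step 5 treats acceptance.

While $\zeta=0$ and no trigger plays decoy, the fields of the spins satisfy
$$\Big|F_j-\tfrac J2(\sigma_{j-1}+\sigma_{j+1})-A\sigma_0\Big|\le A/2\qquad(1\le j\le7). \tag{8}$$
Indeed, the memory and the detectors contribute only $O(\ell R+N)$.

**Step 1: Decoys are never played, and trigger $-$ rests.**

While $\zeta=0$, apply Lemma C.1(b) to the two triggers, with $v_i=(0,0,-G)$ and $\gamma=O(E)$. Their tables stay within $O(E)$ of $v_i$ modulo constants. The implied constant is independent of $c_1,c_2,c_3$. Choose $c_3$ large enough that decoy always lies below rest by at least $G/2$.

Trigger $-$ starts within $D/4$ of $(0,-D,-G)$. Until spin 7 next switches, its target is obtained from this vector by lowering the decoy entry by $E$, and the fire entry by a time-varying amount in $\{0,K\}$. By Lemma 5.2, the first change raises $\Delta$. So does the second, because its step response is increasing. By superposition and Lemma C.1(a),
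$$\Delta\ge D-\sqrt2D/4-o(1)\ge D/2.$$
This trigger therefore rests throughout.

**Step 2: Trigger $+$ flips spin 0.**

Start time at $0$, and let $\tau_1\le1/(4\Gamma)$ be a small constant. On $[0,\tau_1]$, only trigger $+$ and spin 0 can switch:

- spin 1 and the detector $p_-$ keep their actions by Wait;
- spins $2,\dots,7$ have fields at most $-A/2$ for either value of $\sigma_0$;
- the other output agents keep their actions by Hold, as does the memory, whose fields are checked in Step 4.

On this interval, for a constant $\varphi_+$,
$$\Phi=\varphi_+-\mathbf 1[u_+=\text{fire}]\big(D+K\mathbf 1[\sigma_0=-1]\big)-7A\,\mathbf 1[\sigma_0=+1].$$
Lemma C.1(c) gives
$$\bar\delta=O(K),\qquad\text{and}\qquad\bar\delta\ge-2D\ \text{ whenever }\sigma_0=+1. \tag{9}$$
The initial stretch of length $M^{-1/2}$, on which (9) may fail, changes the active coordinates by only $o(1)$.

For trigger $+$, initially $T-\theta=Ee_{\rm decoy}+O(D)$ modulo constants. Its table moves at speed $O(E)$, by Step 1 and (9). Hence $T-\theta=Ee_{\rm decoy}+O(K+E\tau_1)$ on the whole interval. Let $\nu=1$ when it rests and $\nu=-1$ when it fires. Then
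$$\dot\Delta=-\lambda\kappa qE\,\nu+O(K+E\tau_1).$$
Put $v=\lambda\kappa qE$. Fix $\tau_1$ small, and then $c_2$ large, so that the error term is at most $v/2$. Thus $\dot\Delta\le-v/2$ while the trigger rests, and $v/2\le\dot\Delta\le3v/2$ while it fires.

It must fire when $\Delta<-1/M$, so $\Delta\ge-o(1)$. Also $\Delta(0)\le3K$. If $\tau_f$ is the total firing time in $[0,\tau_1]$, then
$$-o(1)\le3K-\tfrac v2(\tau_1-\tau_f)+\tfrac{3v}2\tau_f .$$
Increasing $c_2$ if needed, we obtain $\tau_f\ge\tau_1/5$.

The gap of spin 0 satisfies
$$\dot w_0=\beta_0\big(K\mathbf 1[u_+=\text{fire}]-7A-w_0\big)+\lambda_0\kappa\sigma_0\bar\delta+o(1).$$
Write $\sigma_0\bar\delta=2\cdot\mathbf 1[\sigma_0=+1]\,\bar\delta-\bar\delta$. The first term is at least $-4D$ by (9). The second is $-\dot b/M+o(1)$, and contributes $o(1)$ after integration by parts. Therefore
$$w_0(\tau_1)\ge\beta_0e^{-\beta_0\tau_1}K\tau_1/5-O(D).$$
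Choose $c_1$ large enough that this is at least $D$. By (9), also $w_0(\tau_1)=O(K)$.

**Step 3: The remaining spins flip in order.**

After $\tau_1$, spin 0 has field at least $-7A$. By Wait, it keeps the action $+1$ for time $\Omega(\log(D/A))$. Spin 1 has margin $\Theta(J)$ and, by (8), an opposing field in $[A/2,3A/2]$. It reaches a near-tie after time $\Theta(\log(J/A))$. Since $J\ll D$, spin 0 lasts longer than this pause.

During the pause, only trigger $+$ can switch. Lemma C.1(b) with $\gamma=0$ brings it within $D/8$ of its target $(0,-D,-G)$ in time $O(1)$, because $E=O(D)$. By part (a), it then rests until spin 7 switches. At the end of the pause, Cross applies to spin 1. From then until spin 7 switches, the field of spin 0 is at least $J-7A$.

Now suppose that spins $0,\dots,j-1$ have flipped, where $2\le j\le7$. Spin $j$ had field at most $-J+3A/2$ throughout the preceding pause, so its margin is $\Theta(J)$. Its field now lies in $[A/2,3A/2]$. By (8), the field of every other spin favors its current action. There is therefore another pause of length $\Theta(\log(J/A))$. Step 4 shows that the memory settles within time $O(\log R)$, which is well before the pause ends. Cross then applies to spin $j$.

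From time $\tau_1$ until spin 7 switches, $\sigma_0\ne\sigma_7$. All three detectors then have field $1-N$, the relay has field $-1$, and the field of the lock lies in $[-H,-H/2]$. So the output agents keep their actions.

**Step 4: Three ticks apply $h$ once.**

Suppose that the memory plays $[r,x]$ after tick $3r$. Only stage $r$ is enabled. The fields are as follows.

- A disabled agent has field at most $-R+O(W\ell)\le-1$, whatever the rest of the memory does.
- A rail playing $1$ has field at least $2W-1$, because its single-literal term plays $1$.
- An enabled rail playing $0$ has field $-1$, because no satisfied term contains it.
- The field of an enabled term favors its current action by at least $W-4k$, whatever the rails of the next stage do.

For each of the next three ticks, we specify a set $S$ of agents that should switch. All other memory agents have fields that favor their current actions by at least $1$, for every joint action of $S$. They keep their actions by Hold.

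*Tick $3r+1$ enables the rails of stage $r+1$.* Let $S$ consist of the rails $y^{r+1}_{l,h_l(x)}$. Their fields are at least $1$, and the other rails of that stage have field $-1$. The terms of stage $r$ are protected by the bound $W-4k$. The terms of stage $r+1$ are still disabled.

*Tick $3r+2$ enables the terms of stage $r+1$.* Let $S$ consist of those satisfied by $h(x)$. Their fields equal $W$, and the other terms of that stage have fields at most $-W$. The only enabled neighbors of $S$ are rails playing $1$, whose fields can only increase.

*Tick $3r+3$ disables stage $r$.* Let $S$ consist of its agents playing $1$. The rails of stage $r+1$ playing $1$ have fields at least $2W-1$. Those playing $0$ have no neighbor in $S$.

In the first two cases, the agents of $S$ do not interact with each other. Lemma C.1(b) applies with $\gamma=0$. In the third case, it applies with $v_i(a)=-Ra$ and $\gamma=O(W\ell)$. The resulting error $O(W\ell^{3/2})$ is much sma
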